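\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\CPC}{\mathrm{CPC}}
\DeclareMathOperator{\polylog}{polylog}

\title{Iteration Cannot Replace the Scratchpad:\\
An Exponential Memory--Iteration Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reasoner that can re-read its prompt may either remember an intermediate
result or recompute it. Chain-of-thought remembers, while a looped Transformer
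with a small recurrent state has to recompute. We prove, with no complexity
assumption, that the price of recomputation can be exponential.

The task is to follow $k$ coupled pointer chains for $D$ hops through a prompt
of length $n$. Chain-of-thought solves it with $kD\polylog n$ tokens, even if a
random constant fraction of the prompt is masked at each step. Under the same
masking, a loop with $M$ bits of state, $\log n\le M\ll k$, needs
$\min\{\Omega(k\log n/M)^{D-1},\,n^{\Omega(1)}\}$ iterations. This holds for
every architecture and precision, since an iteration may be an arbitrary
function of the state and the masked prompt.

For Transformers with low precision or unique hard attention, the exponential
gap persists with no masking, even when every iteration runs full
self-attention over the prompt. For every polylogarithmic memory budget, some
task solved by polylogarithmically many chain-of-thought tokens takes such
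loops $n^{\Omega(1)}$ iterations.
\end{abstract}

\section{Introduction}

Chain-of-thought (CoT) keeps every intermediate result it writes. Many
alternatives keep far less: a loop over a few latent slots, a scratchpad that
is periodically summarised, or a cache from which old thoughts are evicted.
They still have the prompt, so whatever they drop can be derived again. How
many extra steps does that cost?

\citet{zhang} proposed persistent memory as the resource that distinguishes
these reasoners. Assuming
$\mathsf{P}\not\subseteq\mathsf{DSPACE}(\polylog n)$, that paper shows that
loops with polylogarithmic state cannot decide $\mathsf{P}$-complete problems.
It also observes that trained loops collapse when they have fewer slots than
there are pointer chains to follow. It leaves open lower bounds for explicit
tasks and for intermediate budgets.

Two obstacles stand in the way. First, the usual unconditional method turns a
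loop into a communication protocol. A task solved by a short sequence of
lookups has a short protocol, so this method cannot show that forgetting causes
a superpolynomial slowdown. Second, the thesis concerns only the memory that
\emph{persists}. A proof of it should allow each iteration a large temporary
workspace, such as a full pass of self-attention over the prompt. Such an
iteration has no short protocol, and it makes no identifiable queries.

Throughout, $n$ is the prompt length, $M$ the number of persistent bits, $T$
the number of iterations, and $\ell$ the number of CoT tokens. For Transformers,
$s$, $d$ and $p$ are the slot count, width and precision. Logarithms are to
base two. Our task has $k$ pointer chains, which take $D$ hops through tables
of size $N$ and are mixed by a fixed linear map after each hop.

We overcome both obstacles by asking the reasoner to tolerate token dropout:
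at each step, every prompt token is masked independently with probability $q$,
say one per cent. CoT handles this by looking again. We place no other
restriction on an iteration, and prove that for $M+\log N\le cqk$,
\[
T\;\ge\;\min\left\{\left(\frac{c\,q\,k\log N}{M+\log N}\right)^{D-1},\;
N^{1/100}\right\},
\]
where $c>0$ is an absolute constant. With $O(k\log N)$ bits, by contrast,
$O(D\log(kD))$ iterations suffice. So for constant $q$ and $D\approx\log N$,
cutting the memory by a logarithmic factor raises the iteration count from
$\polylog n$ to $n^{\Omega(1)}$.

\medskip\noindent The paper makes four contributions:
\begin{itemize}
\item We define what it means for an arbitrary computation to \emph{read} a
token, and show that a loop which reads several chains at one hop must have
just re-read many more at the previous hop.
\item We deduce the trade-off above. Recursive recomputation nearly matches its
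first term.
\item We remove the masking whenever iterations are constant-depth Boolean
circuits. This covers low-precision and hard-attention Transformers with full
self-attention in every iteration.
\item We separate CoT from loops at intermediate budgets. Avoiding
$n^{\Omega(1)}$ iterations can require $\ell/\polylog n$ persistent bits, both
under constant-rate masking and for unmasked low-precision compressed loops.
For unmasked low-precision loops with full self-attention the bound is
$\sqrt{\ell}/\polylog n$.
\end{itemize}

\noindent Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:models} defines the models and the task.
Section~\ref{sec:formal} states the results, whose full proofs are in
Appendices~\ref{app:inf}--\ref{app:sep}. Section~\ref{sec:discussion} explains
what remains open.

\section{Related work}
\label{sec:related}

\paragraph{Scratchpads and their compression.}
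Polynomially long CoT simulates polynomial-time computation
\citep{merrill,li}, and our CoT construction adapts the gate-by-gate simulation
of \citet{li}. Erasing or summarising thoughts reduces the context to the space
used by the simulated machine \citep{pencil,brosamle}. Our bounds limit how far
such schemes can shrink the context without lengthening the computation.

\paragraph{Lower bounds for compressed loops.}
The model and the question come from \citet{zhang}. \citet{xie} simulate loops
over a frozen, uncontextualised cache by two-party protocols. They obtain one
iteration per hop for pointer chasing, and a bandwidth bound for set
disjointness. Our task has an $O(kD\log N)$-bit protocol under every partition
of the prompt, so reductions of that kind give at most $O(kD\log N)$
iterations. Communication--space trade-offs do exploit forgetting, but the
classical ones are polynomial and concern functions with many outputs
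\citep{bty,klauck}.

\paragraph{Pebbling and memory-hard functions.}
Exponential trade-offs for stacks of highly connected graphs are classical in
the pebble game \citep{lengauer}. Our final counting step is that argument,
which builds on \citet{tompa}. Pebbling bounds transfer to algorithms that make
explicit queries to a random oracle, by predicting unqueried values from the
algorithm's state \citep{dnw,dkw,alwen}. We borrow this prediction idea, and for
iterations that make only a few explicit lookups an exponential trade-off is
essentially known from those works. What is new here is a proof for iterations
that see almost the whole input at once.

\paragraph{Memory and random samples.}
A masked loop is a bounded-memory algorithm on independent samples, as in
\citet{raz} and the random-query model of \citet{razzhan}. There a sample is
one equation or one coordinate; here it can be $99\%$ of the input. Our
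influences play the role that query magnitudes play in \citet{bbbv}, and the
bound on their sum is a form of the area theorem for erasure channels
\citep{exit}.

\paragraph{Circuit complexity of Transformers.}
Unique hard attention and constant precision both lead to constant-depth
Boolean circuits \citep{hao,li}. We use a variant of these simulations,
together with the multi-switching lemma \citep{hastad} in its formulation by
criticality \citep{rossman,hms}.

\section{Models and memory accounting}
\label{sec:models}

As in \citet{zhang}, we charge only for mutable state that survives from one
iteration to the next. For a prompt $x$ of length $n$ and a mask
$E\in\{0,1\}^n$, let $x^E$ be $x$ with a special symbol in place of $x_i$
wherever $E_i=1$.

\begin{definition}[Loop]
\label{def:loop}
A \emph{$(q,M,T)$-loop} has a fixed initial state $z_0\in\{0,1\}^M$ and updates
\[
z_t=\Phi_t(z_{t-1},x^{E_t})\in\{0,1\}^M,\qquad t=1,\dots,T .
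\]
All bits of the masks $E_1,\dots,E_T$ are independent and equal $1$ with
probability $q$. The output is a function of $z_T$. The maps $\Phi_t$ are
arbitrary, and may depend on random coins independent of the prompt and masks.
The loop is \emph{unmasked} if $q=0$.
\end{definition}

\begin{definition}[Transformer reasoners]
\label{def:transformers}
A \emph{bottlenecked loop} applies a constant-depth Transformer block to the
prompt and $s$ slots, with self-attention at all positions, and keeps only the
slots for the next iteration. A \emph{compressed loop} \citep{zhang} is the
special case in which prompt positions are never updated, so their keys and
values depend only on their own token and index. Both start from fixed slots
and have $M=\Theta(sdp)$. A \emph{CoT model} appends one token per step and
keeps them all. Under masking it sees a freshly masked prompt at each step.

We call a block \emph{low-precision} if $d=\polylog n$ and it uses either
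softmax attention with $p=O(\log\log n)$ or unique hard attention with
$p=\polylog n$. Appendix~\ref{app:model} fixes the arithmetic.
\end{definition}

\begin{definition}[Coupled pointer chasing, $\CPC$]
\label{def:task}
Let $N>2k$ be prime, and let $A$ be the $k\times k$ matrix over $\Z_N$ with
$A_{vu}=(u+v)^{-1}$. The prompt has $n=kDN$ tokens $x(j,v,a)\in\Z_N$, indexed
by a hop $j\in[D]$, a chain $v\in[k]$ and an address $a\in\Z_N$. Starting from
$a_1=0\in\Z_N^k$, define
\[
y_{j,v}=x(j,v,a_{j,v}),\qquad a_{j+1}=A\,y_j .
\]
The answer is the parity of the residue $\sum_v y_{D,v}\in\{0,\dots,N-1\}$. We
call $i_{j,v}=(j,v,a_{j,v})$ the \emph{active position} of chain $v$ at hop
$j$. \emph{Accuracy} is the probability of a correct answer on a uniformly
random prompt.
\end{definition}

Since $A$ is a Cauchy matrix, all its square submatrices are invertible. The
coupling is essential. With the identity in place of $A$, a loop could follow
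the chains one at a time using $O(\log N)$ bits.

\section{Iteration bounds and the exponential separation}
\label{sec:formal}

We first prove the trade-off under masking, then remove the masking for
constant-depth updates, and finally compare with CoT.

\subsection{Masked loops must recompute}

Fix $c=10^{-5}$. In this subsection $N$ is a sufficiently large prime and
\begin{equation}
\label{eq:hyp}
2\le k,D\le N^{1/100},\qquad 0<q<1,\qquad M+\log N\le c\,q\,k .
\end{equation}

\begin{theorem}[Memory--iteration trade-off]
\label{thm:main}
Under \eqref{eq:hyp}, every $(q,M,T)$-loop with accuracy at least $3/5$ on
$\CPC$ satisfies
\[
T\;\ge\;\min\left\{\left(\frac{c\,q\,k\log N}{M+\log N}\right)^{D-1},\;
N^{1/100}\right\}.
\]
\end{theorem}

By averaging we may fix the loop's coins. The idea is to say that a step reads
a token when its new state carries information about \emph{whether that token
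was masked}. A state of $M$ bits can do this for only a limited number of
tokens, however it is computed.

Fix a transition $(t,z,x)$, draw a mask $E$, and put $Z=\Phi_t(z,x^E)$.
Independently for each $i$, let $V_i=E_i$ with probability $1/2$ and
$V_i=\bot$ otherwise. Write $V_{-i}$ for all coordinates but the $i$th. For a
set $S$ of positions and a pattern $w\in\{0,1,\bot\}^S$, define the
\emph{influences}
\[
\Inf_i=I(Z;E_i\mid V_{-i}),\qquad
\Inf_i^{\,w}=I(Z;E_i\mid V_{-i},\,V_S=w)\quad(i\notin S).
\]
The prompt is held fixed in these mutual informations.

\begin{lemma}[Influences behave like queries]
\label{lem:inf}
Every transition has the following properties.
\begin{enumerate}
\item[(a)] For all $S$ and $w$, $\sum_{i\notin S}\Inf_i^{\,w}\le 2M$. These
influences do not depend on the tokens $x_u$ with $u\in S$ and $w_u=1$.
\item[(b)] For all $S$, if $w$ is distributed as $V_S$, then
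\[
\E_w\,\TV\big(\law(Z),\law(Z\mid V_S=w)\big)
\le\Big(\sum_{i\in S}\Inf_i\Big)^{1/2}.
\]
\item[(c)] Suppose $\Inf_i\ge\delta>0$, and let $S_1,\dots,S_L$ be disjoint
sets not containing $i$. Choose $S$ uniformly among them and draw $w$ as $V_S$.
Then $\Pr[\Inf_i^{\,w}<\delta/2]\le 2\sqrt{\log(1/\delta)/L}$.
\end{enumerate}
\end{lemma}

Thus influential positions form a short list, uninfluential positions can have
their masks frozen without the step noticing, and such freezing rarely removes
a position from the list. Appendix~\ref{app:inf} has the proof. Now set
\begin{equation}
\label{eq:par}
\delta=N^{-1/4},\quad
m=\Big\lceil\frac{2M}{\log N}\Big\rceil+3,\quad
\beta=\Big\lceil\frac{16m}{q}\Big\rceil,\quad
L=\Big\lfloor\frac{k}{\beta}\Big\rfloor,\quad
r=\frac{Lm}{10}.
\end{equation}
Step $t$ of a run \emph{reads} position $i$ if $\Inf_i\ge\delta$ for the
transition $(t,z_{t-1},x)$. For an interval $J$ of steps, let $R_j(J)$ be the
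set of chains $v$ such that some step in $J$ reads $i_{j,v}$.

\begin{lemma}[Reading forces re-reading]
\label{lem:reread}
Assume \eqref{eq:hyp} and $T\le N^{1/100}$. With probability $1-o(1)$ over the
prompt and masks, for all $1\le j<D$ and $1\le t_0\le t_1\le T$,
\[
|R_{j+1}([t_0,t_1])|\ge 2m
\quad\Longrightarrow\quad
|R_j([t_0,t_1-1])|>r .
\]
\end{lemma}

\begin{proof}[Proof intuition]
Suppose an interval reads few chains at hop $j$. We can then keep $m$ of the
unread values masked throughout the interval and barely change the run. The
influence lists of the modified run still contain $m$ correct addresses at hop
$j+1$. These addresses are an invertible function of the hidden values, so the
loop has predicted about $m\log N$ random bits from an $M$-bit state.
Appendix~\ref{app:reread} gives the full argument.
\end{proof}

An accurate loop must read many chains at the last hop. By
Lemma~\ref{lem:reread}, an interval that reads more than $r$ chains at one hop
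splits into about $r/4m$ intervals that do the same at the previous hop.
Repeating this $D-1$ times gives Theorem~\ref{thm:main}; see
Appendix~\ref{app:main}.

\subsection{Removing the mask}

Some restriction on unmasked iterations is necessary, since a single arbitrary
update could output the answer. It is enough that updates have constant depth.
Circuits below have unbounded fan-in AND and OR gates and negated inputs, and
they read the tokens in binary.

\begin{theorem}[Unmasked constant-depth loops]
\label{thm:ac}
For every $\Delta\ge2$ there is $c_\Delta>0$ such that the following holds for
large primes $N$, with $D=\lceil\log N\rceil$ and $k\le N^{1/300}$. Consider an
unmasked loop in which, for all $t$ and $z$, each bit of $\Phi_t(z,\cdot)$ has
a circuit of depth $\Delta$ and size at most $\Gamma\ge2$. If
\[
(M+\log N)^2\,(\log\Gamma)^{\Delta-1}\le c_\Delta\,k
\]
and the loop has accuracy at least $2/3$ on $\CPC$, then $T>N^{1/300}$.
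\end{theorem}

\begin{proof}[Proof intuition]
A constant-depth circuit tolerates slight noise on all but an exponentially
small fraction of prompts. The fraction is small enough for a union bound over
all $2^M$ states. A masked loop can therefore reproduce each update by majority
vote, and Theorem~\ref{thm:main} applies. The full proof is in
Appendix~\ref{app:ac}.
\end{proof}

\subsection{Separation from chain-of-thought}

\begin{proposition}[Upper bounds]
\label{prop:upper}
Let $0\le q\le1/2$ and $2\le k,D\le N^{1/100}$. Each of the following answers
every $\CPC$ prompt correctly with probability at least $2/3$ under masking
rate $q$, and with certainty if $q=0$.
\begin{enumerate}
\item[(a)] A loop with $M=O(k\log N)$ and $T=O(D\log(kD))$.
\item[(b)] For any integer $1\le h<k$, a loop with $M=O(hD\log N)$ and
$T=O(\lceil k/h\rceil^D D\log k)$.
\item[(c)] A low-precision CoT model with $\ell=kD\polylog n$ binary tokens.
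\end{enumerate}
For $q=0$, a low-precision compressed loop with $\ell$ slots and $\ell$
iterations also answers every prompt correctly.
\end{proposition}

Appendix~\ref{app:upper} gives the constructions. For constant $q$ and $D$ and
large enough tables, part (b) and Theorem~\ref{thm:main} place the optimal
iteration count between the $(D-1)$th and $D$th powers of $k\log N/M$, up to a
logarithmic factor. For logarithmic $D$ they give the separation.

\begin{theorem}[Exponential loop/chain-of-thought separation]
\label{thm:sep}
Let $N$ be a large prime, $D=\lceil\log N\rceil$ and $2\le k\le N^{1/300}$. A
low-precision CoT model solves $\CPC$ with $\ell=k\polylog n$ tokens, at any
masking rate $0\le q\le1/2$. Each of the following needs more than
$N^{1/300}=n^{\Omega(1)}$ iterations to reach accuracy $2/3$:
\begin{enumerate}
\item[(i)] any loop with masking rate $q$ and $M+\log N\le cqk$;
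\item[(ii)] an unmasked low-precision bottlenecked loop with
$M+\log N\le\sqrt{k}/(\log n)^C$;
\item[(iii)] an unmasked low-precision compressed loop with
$M+\log N\le k/(\log n)^C$.
\end{enumerate}
Here $C$ depends only on the depth of the block and the constants in its width
and precision bounds.
\end{theorem}

The proof is in Appendix~\ref{app:sep}. Given a polylogarithmic budget $M$,
take $k$ to be a large enough power of $\log N$, with $q$ constant in case (i).
Then $\ell=\polylog n$, while $T\ge n^{\Omega(1)}=2^{\ell^{\Omega(1)}}$. Taking
$k=\lceil2^{\sqrt{\log N}}\rceil$ instead gives one task with $\ell=n^{o(1)}$
that is hard for all polylogarithmic budgets at once. Compressed loops with
$\ell$ slots solve these tasks quickly, so the gap is due to memory alone.

\section{Discussion and limitations}
\label{sec:discussion}

The results establish a state-budget transition of the kind that \citet{zhang}
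looked for experimentally, and show that it depends on coupling. Independent
subproblems can be handled in turn. When each result is needed many times
later, a shortage of memory multiplies the cost at every hop. Benchmarks meant
to isolate persistent memory should therefore make their chains interact.

The bounds do not depend on what the state represents. It may consist of latent
slots, a textual summary or retained cache entries, with one decoding step
counted as one iteration. In particular, no dropout-tolerant method can compress
every $\ell$-token scratchpad to $\ell^{1-\varepsilon}$ bits at polynomial cost
in steps, even with unlimited computation in each step.

\paragraph{Limitations and next steps.}
The gap is exponential relative to the CoT length, but the iteration bound is
only a small power of $n$. It does not remove the assumption from the theorem
of \citet{zhang}, which allows quasi-polynomially many iterations. A masked loop
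simulates a branching program with logarithmic overhead, so a bound of
$n^{1+\varepsilon}$ would settle a long-standing problem on time--space
trade-offs. Our constants are not optimised, and the prompt alphabet grows
with $n$.

Without masking, we do not cover softmax at full logarithmic precision.
Extending Theorem~\ref{thm:ac} to majority gates would separate $\mathsf{P}$
from $\mathsf{TC}^0$. For compressed loops we know of no such barrier, but our
method fails there too: an exact sum depends on every token, and can evaluate
the low-degree extensions that \citet{cookmertz} use to beat pebbling. That case
remains open, as does removing the square root in
Theorem~\ref{thm:sep}(ii).

\begin{thebibliography}{99}

\bibitem[Alwen and Serbinenko(2015)]{alwen}
J.~Alwen and V.~Serbinenko (2015). High parallel complexity graphs and
memory-hard functions. In \emph{STOC}.

\bibitem[Ashikhmin et~al.(2004)]{exit}
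A.~Ashikhmin, G.~Kramer and S.~ten Brink (2004). Extrinsic information transfer
functions: model and erasure channel properties. \emph{IEEE Transactions on
Information Theory} 50.

\bibitem[Beame et~al.(1994)]{bty}
P.~Beame, M.~Tompa and P.~Yan (1994). Communication-space tradeoffs for
unrestricted protocols. \emph{SIAM Journal on Computing} 23.

\bibitem[Bennett et~al.(1997)]{bbbv}
C.~Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani (1997). Strengths and
weaknesses of quantum computing. \emph{SIAM Journal on Computing} 26.

\bibitem[Br\"osamle and Eckstein(2026)]{brosamle}
M.~Br\"osamle and S.~Eckstein (2026). The expressive power of low precision
softmax transformers with (summarized) chain-of-thought. arXiv:2605.18079.

\bibitem[Cook and Mertz(2024)]{cookmertz}
J.~Cook and I.~Mertz (2024). Tree evaluation is in space
$O(\log n\cdot\log\log n)$. In \emph{STOC}.

\bibitem[Dwork et~al.(2005)]{dnw}
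C.~Dwork, M.~Naor and H.~Wee (2005). Pebbling and proofs of work. In
\emph{CRYPTO}.

\bibitem[Dziembowski et~al.(2011)]{dkw}
S.~Dziembowski, T.~Kazana and D.~Wichs (2011). One-time computable self-erasing
functions. In \emph{TCC}.

\bibitem[Hao et~al.(2022)]{hao}
Y.~Hao, D.~Angluin and R.~Frank (2022). Formal language recognition by hard
attention transformers: perspectives from circuit complexity. \emph{TACL} 10.

\bibitem[Harsha et~al.(2023)]{hms}
P.~Harsha, T.~Molli and A.~Shankar (2023). Criticality of
$\mathsf{AC}^0$-formulae. In \emph{CCC}. arXiv:2212.08397.

\bibitem[H{\aa}stad(2014)]{hastad}
J.~H{\aa}stad (2014). On the correlation of parity and small-depth circuits.
\emph{SIAM Journal on Computing} 43.

\bibitem[Klauck(2004)]{klauck}
H.~Klauck (2004). Quantum and classical communication-space tradeoffs from
rectangle bounds. arXiv:quant-ph/0412088.

\bibitem[Lengauer and Tarjan(1982)]{lengauer}
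T.~Lengauer and R.~Tarjan (1982). Asymptotically tight bounds on time-space
trade-offs in a pebble game. \emph{Journal of the ACM} 29.

\bibitem[Li et~al.(2024)]{li}
Z.~Li, H.~Liu, D.~Zhou and T.~Ma (2024). Chain of thought empowers transformers
to solve inherently serial problems. In \emph{ICLR}.

\bibitem[Merrill and Sabharwal(2024)]{merrill}
W.~Merrill and A.~Sabharwal (2024). The expressive power of transformers with
chain of thought. In \emph{ICLR}.

\bibitem[Raz(2016)]{raz}
R.~Raz (2016). Fast learning requires good memory: a time-space lower bound for
parity learning. In \emph{FOCS}.

\bibitem[Raz and Zhan(2020)]{razzhan}
R.~Raz and W.~Zhan (2020). The random-query model and the memory-bounded coupon
collector. In \emph{ITCS}.

\bibitem[Rossman(2019)]{rossman}
B.~Rossman (2019). Criticality of regular formulas. In \emph{CCC}.

\bibitem[Sch\"onhage and Strassen(1971)]{ss}
A.~Sch\"onhage and V.~Strassen (1971). Schnelle Multiplikation gro{\ss}er
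Zahlen. \emph{Computing} 7.

\bibitem[Tompa(1980)]{tompa}
M.~Tompa (1980). Time-space tradeoffs for computing functions, using
connectivity properties of their circuits. \emph{Journal of Computer and System
Sciences} 20.

\bibitem[Xie et~al.(2026)]{xie}
Q.~Xie, F.~Niu, J.~He, H.~Qiu, Q.~Zheng, X.~Wu, B.~Chong and T.~He (2026).
Expressivity gains and frozen-KV bottlenecks in looped transformers.
arXiv:2612.12433.

\bibitem[Yang et~al.(2025)]{pencil}
C.~Yang, N.~Srebro, D.~McAllester and Z.~Li (2025). PENCIL: long thoughts with
short memory. In \emph{ICML}.

\bibitem[Zhang(2026)]{zhang}
H.~Zhang (2026). Chain-of-thought and compressed looped transformers: a
memory-budget separation. arXiv:2605.30757.

\end{thebibliography}

\appendix

\section{Computational conventions}
\label{app:model}

\begin{itemize}
\item Following \citet{zhang}, activations and logits lie in
$\mathcal{F}_p=\{a2^{-p}:a\in\Z,\ |a|\le2^{2p}\}$. We write $[\,\cdot\,]_p$ for
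rounding to the nearest element.

\item A softmax head with logits $\xi_u$ forms
$e_u=[\exp(\xi_u-\max_{u'}\xi_{u'})]_p$ and weights
$\alpha_u=[e_u/\sum_{u'}e_{u'}]_p$, with the denominator summed exactly. It adds
the rounded products of weights and values in a fixed order. A unique
hard-attention head returns the value at the maximal logit, breaking ties by
position.

\item The heads of a sublayer have total dimension $O(d)$. In the lower bounds,
embeddings and position-wise maps, including normalisation and MLPs, are
arbitrary, and attention may be causal or not. The constructions use ReLU MLPs,
no normalisation, and explicit position embeddings that depend on $k,D,N$ but
not on the prompt.

\item Information is measured in bits, so Pinsker's inequality gives
$\TV\le\sqrt{\KL}$. If $X$ is independent of $(Y,Y')$, then
\begin{equation}
\label{eq:mono}
I(Z;X\mid Y)=I(Z,Y;X)\le I(Z,Y,Y';X)=I(Z;X\mid Y,Y').
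\end{equation}
\end{itemize}

\section{Proof of Lemma~\ref{lem:inf}}
\label{app:inf}

\begin{proof}
\emph{(a)} Condition on $V_S=w$. Each $u$ with $w_u=1$ is then always masked,
so the joint law of $(Z,E,V)$ does not depend on $x_u$. The pairs $(E_i,V_i)$
with $i\notin S$ remain independent, with their original law.

Give the positions $i\notin S$ independent uniform labels $\tau_i\in[0,1]$. For
each fixed labelling, the chain rule gives
\[
M\ge H(Z)\ge\sum_{i\notin S}
I\big(Z;E_i\mid(E_u)_{u\notin S,\ \tau_u<\tau_i}\big).
\]
Let $Q_i=\{u\notin S:u\ne i,\ \tau_u\le1/2\}$. If $\tau_i>1/2$, the $i$th term
is at least $I(Z;E_i\mid E_{Q_i})$ by \eqref{eq:mono}. This event has
probability $1/2$ and is independent of $Q_i$. The set $Q_i$ is distributed as
the set of coordinates outside $S$ revealed by $V_{-i}$, so the average of
$I(Z;E_i\mid E_{Q_i})$ is $\Inf_i^{\,w}$. Averaging over labels gives
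$M\ge\frac12\sum_{i\notin S}\Inf_i^{\,w}$.

\emph{(b)} By the chain rule, \eqref{eq:mono} and data processing,
\[
I(Z;V_S)\le\sum_{i\in S}I(Z;V_i\mid V_{-i})\le\sum_{i\in S}\Inf_i .
\]
The left side is $\E_w\KL(\law(Z\mid V_S=w)\,\|\,\law(Z))$. Apply the
inequalities of Pinsker and Jensen.

\emph{(c)} Let $\mu$ be the law of $V_{-i}$, and let
$\varphi(\omega)=I(Z;E_i\mid V_{-i}=\omega)\in[0,1]$. The measure
$\nu=\varphi\mu/\Inf_i$ is a probability measure whose density with respect to
$\mu$ is at most $1/\delta$. Since $\mu$ is a product measure, the marginals
satisfy
\[
\sum_{l=1}^L\KL(\nu_{S_l}\|\mu_{S_l})\le\KL(\nu\|\mu)\le\log(1/\delta).
\]
Moreover $\nu_S(w)/\mu_S(w)=\Inf_i^{\,w}/\Inf_i$. If $\Inf_i^{\,w}<\delta/2$,
this ratio is below $1/2$, and the patterns with ratio below $1/2$ have
$\mu_S$-measure at most $2\,\TV(\nu_S,\mu_S)$. Average over $S$ and use Pinsker
and Jensen again.
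\end{proof}

\section{Proof of Lemma~\ref{lem:reread}}
\label{app:reread}

We have $m\le4(M+\log N)/\log N$ and $\beta\le17m/q$. Hence \eqref{eq:hyp} and
\eqref{eq:par} give
\begin{equation}
\label{eq:sizes}
L\ge\frac{qk\log N}{136\,(M+\log N)}\ge400\log N,\qquad
r\le\frac{k}{160},\qquad M\le k,\qquad \frac1q\le k .
\end{equation}

\begin{proof}
Fix $j,t_0,t_1$, and let $\mathcal{B}$ be the event that the implication fails
for them. Fix $L$ disjoint blocks of $\beta$ chains. Independently of the prompt
and the run, choose a uniform block and a pattern $w$ on it, with independent
entries distributed as $V_i$. Let $S$ be the set of active positions of this
block at hop $j$. We identify these positions with their chains, and put
$U=\{u\in S:w_u=1\}$. For each time $t$ and state $z$, define the list
\[
\Lambda(t,z)=\{\text{positions $i$ at hop $j+1$}:
\Inf_i^{\,w}\ge\delta/2\text{ for the transition }(t,z,x)\}.
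\]
By Lemma~\ref{lem:inf}(a), it has at most $4M/\delta$ elements and does not
depend on the tokens at $U$.

Let $\mathcal{G}$ be the event that
\begin{enumerate}
\item[(G1)] $|U|\ge2m$;
\item[(G2)] at most $m$ positions of $S$ are read during $[t_0,t_1-1]$;
\item[(G3)] there are $m$ distinct chains $v$, with times $t_v\in[t_0,t_1]$,
such that $i_{j+1,v}\in\Lambda(t_v,z_{t_v-1})$.
\end{enumerate}
This event is determined by the \emph{record}, which consists of $x$, the block,
$w$ and the states $z_0,\dots,z_{t_1-1}$.

\medskip
\emph{Step 1: $\Pr[\mathcal{G}]\ge\Pr[\mathcal{B}]/2$.}
Fix a prompt and run in $\mathcal{B}$. The size of $U$ is binomial with mean
$\beta q/2\ge8m$, so by Chebyshev's inequality (G1) fails with probability at
most $2/(9m)\le1/10$. The expected number of positions counted in (G2) is at
most $r/L=m/10$, so (G2) fails with probability at most $1/10$.

For (G3), choose $2m$ chains of $R_{j+1}([t_0,t_1])$, each with a time at which
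it is read. By Lemma~\ref{lem:inf}(c) and \eqref{eq:sizes}, each is missing from
its list with probability at most $\sqrt{(\log N)/L}\le1/20$. By Markov's
inequality, more than $m$ are missing with probability at most $1/10$. So
$\mathcal{G}$ has conditional probability at least $7/10$.

\medskip
\emph{Step 2: freezing the unread masks.}
Define a \emph{frozen run}, which follows the real run before step $t_0$. For
$t_0\le t<t_1$, let $S_t$ be the set of positions of $S$ that the frozen run
does not read in any of the steps $t_0,\dots,t$. Reading is still defined by the
original influences, evaluated at the states of the frozen run. Thus $S_t$ is
determined by $x$, the block and the states before step $t$. At step $t$,
overwrite the mask bit with $w_u$ at every $u\in S_t$ with $w_u\ne\bot$. The
resulting mask has the law of $E$ given $V_{S_t}=w_{S_t}$.

We claim that the real and frozen records are within total variation distance
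$T\sqrt{k\delta}$. Consider the hybrids that use real transitions up to some
step and frozen transitions afterwards. Two consecutive hybrids differ in the
rule for one step $t$. Before that step both follow the real run, so $w$ is
independent of $x$, the block and the states so far. Every position of $S_t$
has influence below $\delta$ in the current transition. By
Lemma~\ref{lem:inf}(b), the two laws of $z_t$ are within $\sqrt{k\delta}$ on
average over $w$. Later steps apply the same rule to the record so far, and
cannot increase the distance. Summing over $t$ proves the claim.

\medskip
\emph{Step 3: the frozen run satisfies $\mathcal{G}$ with probability at most
$1/N$.}
Fix the block, a pattern $w$ satisfying (G1), all masks before overwriting, and
all tokens at hops below $j$. This fixes the positions in $S$. The remaining
tokens are independent and uniform. A \emph{hint} consists of
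\begin{itemize}
\item a state $\zeta\in\{0,1\}^M$;
\item a set $B\subseteq S$ of at most $m$ positions, each with a release time;
\item $m$ distinct chains $v$, each with a time $t_v\in[t_0,t_1]$.
\end{itemize}
There are at most $2^M(kT+1)^m(kT)^m\le2^M(2k^2T^2)^m$ hints.

The \emph{replay} of a hint starts from $\tilde z_{t_0-1}=\zeta$. It proceeds
like the frozen run, except that $S_t$ is $S$ without the positions released at
or before time $t$. The hint \emph{succeeds} if
$i_{j+1,v}\in\Lambda(t_v,\tilde z_{t_v-1})$ for its $m$ chains. If the frozen
run satisfies $\mathcal{G}$, then some hint succeeds. Indeed, take its state at
time $t_0-1$, the positions in (G2) with their first reading times, and the
chains and times in (G3). The replay then coincides with the frozen run.

Now fix a hint. Its replay masks $U\setminus B$ at every step, so neither its
states nor its lists depend on the tokens there. Fix all other tokens. The
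values $y_{j,u}$ for $u\in U\setminus B$ are still independent and uniform, and
there are at least $m$ of them. The submatrix of $A$ with these columns and the
$m$ hinted rows has rank $m$. The $m$ addresses $a_{j+1,v}$ are therefore
jointly uniform, while their lists are fixed. So the hint succeeds with
probability at most $(4M/(\delta N))^m$. As $k,T,M\le N^{1/100}$, the union
bound over hints is at most
\[
2^M\left(\frac{8k^2T^2M}{\delta N}\right)^m\le2^MN^{-m/2}\le\frac1N .
\]

\medskip
The three steps give $\Pr[\mathcal{B}]\le2/N+2T\sqrt{k\delta}$. There are at
most $DT^2$ choices of $(j,t_0,t_1)$, so the total failure probability is
$O(N^{-0.08})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
We may assume $T<N^{1/100}$.

\emph{The last hop is read.} Fix a chain $v$, and consider the \emph{blind run}
in which $i=i_{D,v}$ is masked at every step. Given all other tokens, its output
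is independent of $y_{D,v}$, so its accuracy is at most $1/2+1/(2N)$.

Apply Lemma~\ref{lem:inf}(b) with $S=\{i\}$, noting that $\Pr[V_i=1]=q/2$. From
any state at which $i$ is not read, the real and blind transitions are within
distance $2\sqrt\delta/q$. Couple the runs optimally at each step while they
agree. The probability that they separate although the real run never reads $i$
is at most $2T\sqrt\delta/q=o(1)$. Hence
\[
\tfrac35\le\Pr\big[v\in R_D([1,T])\big]+\tfrac12+o(1).
\]
Summing over $v$ gives $\E|R_D([1,T])|\ge k/11$. So with probability at least
$1/22$ we have $|R_D([1,T])|\ge k/22>r$. Fix a prompt and run for which both
this and the conclusion of Lemma~\ref{lem:reread} hold.

\emph{Counting steps.} Put $g=\lfloor r/(4m)\rfloor=\lfloor L/40\rfloor$. We
show by induction on $j$ that every interval $J$ with $|R_j(J)|>r$ has at least
$g^{j-1}$ steps. For $j=1$ this says only that $J$ is non-empty.

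Let $j\ge2$. Lemma~\ref{lem:reread} with $t_0=t_1$ shows that a single step
reads fewer than $2m$ chains at hop $j$, because an empty interval reads
nothing. Scan $J$ from the left, closing a subinterval as soon as it has read at
least $2m$ chains at hop $j$. Each closed subinterval, and the remainder at the
end, reads fewer than $4m$ such chains. Since $|R_j(J)|>r$, at least $g$
subintervals are closed. By Lemma~\ref{lem:reread}, each reads more than $r$
chains at hop $j-1$, and so has at least $g^{j-2}$ steps. This completes the
induction.

Thus $T\ge g^{D-1}$, and \eqref{eq:sizes} gives
$g\ge L/80\ge cqk\log N/(M+\log N)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ac}}
\label{app:ac}

A $\rho$-random restriction independently leaves each variable free with
probability $\rho$, and otherwise fixes it to a uniform bit. We use the
following form of the multi-switching lemma \citep{hastad,rossman}; it also
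follows from Theorem~1.1 of \citet{hms}. For each $\Delta$ there is
$C_\Delta\ge1$ such that, with $\lambda=C_\Delta(\log\Gamma)^{\Delta-1}$, every
function with a circuit of depth $\Delta$ and size $\Gamma$ satisfies, for all
$\rho$ and all integers $K\ge1$,
\begin{equation}
\label{eq:crit}
\Pr[\text{its $\rho$-random restriction has decision-tree depth}\ge K]
\le(\rho\lambda)^K .
\end{equation}

Call $f:\Z_N^n\to\{0,1\}$ \emph{$q$-stable at $x$} if resampling each token of
$x$ independently with probability $q$ changes $f$ with probability at most
$1/3$.

\begin{lemma}
\label{lem:stable}
Let $f$ have a circuit of depth $\Delta$ and size $\Gamma$, let $K\ge1$ be an
integer, and let $q=1/(24K\lambda)$. Then $f$ is $q$-stable at all but a
$4\cdot2^{-K}$ fraction of prompts.
\end{lemma}

\begin{proof}
Draw independent uniform prompts $x,x'$. Independently assign each position to
one of $12K$ classes, with probability $q$ for each, or to no class. Call a
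class \emph{sensitive} if replacing $x$ by $x'$ on it changes $f$. If $f$ is not
$q$-stable at $x$, the expected number of sensitive classes exceeds $4K$. There
are then at least $K$ of them with probability at least $1/4$.

Draw a uniform $\sigma\in\{0,1\}^n$, and define prompts $x^{(0)},x^{(1)}$ by
$x^{(\sigma_i)}_i=x_i$ and $x^{(1-\sigma_i)}_i=x'_i$. This pair is independent
of $\sigma$ and of the classes. Define
$\tilde f(\tau)=f\big((x_i^{(\tau_i)})_i\big)$ for $\tau\in\{0,1\}^n$. Each input
bit of $f$ becomes a constant or a literal, so $\tilde f$ has a circuit of depth
$\Delta$ and size $\Gamma$.

Fix $\tau_i=\sigma_i$ at the positions in no class. This is a $\rho$-random
restriction with $\rho=12Kq=1/(2\lambda)$, independent of $\tilde f$. On input
$\sigma$, any decision tree for the restricted function must query every
sensitive class. By \eqref{eq:crit}, there are at least $K$ sensitive classes
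with probability at most $2^{-K}$. Comparing the two estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ac}]
Fix the loop's coins and suppose $T\le N^{1/300}$. Put
$K=M+\lceil\log N\rceil$ and $q=1/(24K\lambda)$. The bits of the maps
$\Phi_t(z,\cdot)$ are $MT2^M$ functions of the prompt. By
Lemma~\ref{lem:stable}, they are all $q$-stable at $x$ except with probability
$4MT/N=o(1)$.

Simulate the loop by a randomised loop with masking rate $q$. It stores the old
state and computes the new state one bit at a time. For each bit it takes
$O(\log N)$ masked copies of the prompt, fills the masked tokens with fresh
uniform values, evaluates the bit on each copy, and keeps the majority. On a
prompt where all the functions are stable, each vote errs with probability at
most $1/N$. The simulation therefore has accuracy at least $2/3-o(1)\ge3/5$.

It uses at most $2M+\log N$ bits and, since $M\le k$, takes
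$O(MT\log N)<N^{1/100}$ iterations. For small enough $c_\Delta$, the hypothesis
gives $48K^2\lambda\le ck$, that is, $2K\le cqk$. So the simulation satisfies
\eqref{eq:hyp}. The base of the power in Theorem~\ref{thm:main} is then at least
$\log N$, and $D=\lceil\log N\rceil$. That theorem demands at least $N^{1/100}$
iterations, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

\begin{proof}
A token at a known position stays masked for $a$ consecutive steps with
probability at most $2^{-a}$.

\emph{(a)} Store $a_j$, collect the entries of $y_j$ over $O(\log(kD))$ steps,
and multiply by $A$. A union bound over the $kD$ lookups bounds the error.

\emph{(b)} Split the chains into $G=\lceil k/h\rceil\ge2$ groups of size at most
$h$. To obtain the values of a group at hop $j>1$, recursively obtain the values
of each group at hop $j-1$ in turn, adding their contributions to $h$ address
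accumulators. Then look up these addresses. At hop $1$ the addresses are known.
Run this procedure for each group at hop $D$ and sum the values. There are at
most $2G^D$ calls, and $O(D\log k)$ steps for each call's lookups suffice for a
union bound. The schedule is fixed in advance, and each level of recursion
stores $O(h\log N)$ bits.

\emph{(c)} The entry $A_{vu}$ depends only on $u+v$, so $Ay$ can be read from a
product of two polynomials of degree $O(k)$. Packing their coefficients into
integers reduces this to one multiplication of $O(k\log N)$-bit numbers,
followed by $k$ reductions modulo $N$. Hence $y\mapsto Ay$ has Boolean circuits
of size $k\polylog N$ \citep{ss}.

Let $b=\lceil\log N\rceil$. It follows that $\CPC$ has a straight-line program of
$kD\polylog N$ gates, each a constant, a NAND or a lookup. A lookup returns a
specified bit of $x(j,v,a)$, where $j,v$ are fixed and $a$ is given by $b$
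earlier gates. Let it return $0$ when the token is masked, and replace it by the
OR of $O(\log n)$ copies executed at different steps. The program then errs with
probability at most $1/n$.

The model emits the value of gate $t$ as its $t$th token. Each position
embedding contains the $\pm1$ binary code of its own index and, in the prompt,
the code of $(j,v,a)$. The position that emits token $t$ also holds the
description of gate $t$. Prompt tokens are embedded by their bits, and the mask
symbol by zeros.

In the first attention sublayer, $b$ heads match the indices of the operands and
copy their values. In the second, one head matches the code of $(j,v,a)$ and
copies the bits of that token. An MLP then selects the requested bit, the NAND
or the constant, according to the gate type. Scale the queries so that an exact
match exceeds all other logits by at least $p+2$. All other exponentials round
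to zero, so each copy is exact, under softmax or hard attention. All numbers
have magnitude $O(p\log n)$. Thus $p=O(\log\log n)$ and $d=O(\log^2n)$ suffice.

For the unmasked compressed loop, give each gate a slot, initialised with its
index and description. At each iteration every slot recomputes its value by the
same two attention sublayers. By induction, the first $t$ gates are correct from
iteration $t$ onwards.
\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}
\label{app:sep}

\begin{proof}
The CoT bound is Proposition~\ref{prop:upper}(c). Case (i) is
Theorem~\ref{thm:main} with $D=\lceil\log N\rceil$.

For the other cases, consider a softmax head. Call a position \emph{live} if
$e_u\ne0$, and put $\kappa=2^{2p+2}=\polylog n$. Every maximiser of the logits
is live. If at least $\kappa$ positions are live, the denominator is at least
$2^{p+2}$, all weights round to zero, and the head returns zero. Otherwise its
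output is determined by the logits and values of the live positions. For a
unique hard-attention head, call only the selected position live and put
$\kappa=2$.

\emph{Case (ii).} Fix the old state. Each embedding, position-wise map and logit
is a function of $O(dp+\log n)$ bits, so it has depth-two circuits of size
$2^{O(dp+\log n)}$. The maximal logit and the live positions are found in
constant depth by comparing all pairs of logits. Each output bit of a head is
then an OR over sets of fewer than $\kappa$ positions and over assignments of
logits and values to them. Each term checks that exactly these positions are
live and that they carry these data. (We encode the number zero by all-zero
bits.) The block therefore has circuits of constant depth and size $\Gamma$,
where
\[
\log\Gamma=O\big(\kappa(dp+\log n)\big)=\polylog n .
\]
Theorem~\ref{thm:ac} applies when $C$ is large enough.

\emph{Case (iii).} Suppose $T\le N^{1/300}$. Given the current slots, the logit
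and value of a prompt position depend only on that position and its token. For
each head, select all live positions if there are fewer than $\kappa$, and
otherwise select $\kappa$ of them including a maximiser. Deleting any unselected
positions leaves the output unchanged. So for $q=1/(3\kappa)$, evaluating the
head on the slots and the unmasked prompt positions gives its true output with
probability at least $2/3$.

A loop with masking rate $q$ can thus compute each output bit of each head by a
majority of $O(\log N)$ trials, with error at most $1/N$. It proceeds one
sublayer at a time, and all other operations involve only the slots. This
simulation has accuracy at least $2/3-o(1)$, uses $O(M+\log N)$ bits, and takes
$O(MT\log N)<N^{1/100}$ iterations. For large enough $C$ it satisfies
\eqref{eq:hyp}, contradicting Theorem~\ref{thm:main}.
\end{proof}

\end{document}
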